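# Normal sample variances are eventually associated for almost every covariance matrix

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 60E15, 62H10, 62H20, 90C25

*Keywords:* Association; Fenchel duality; I-projection; Log-concavity; MTP$_2$; Multivariate chi-square distribution; Wishart distribution

**Abstract.** Consider the $p$ sample variances of $n$ observations from a nonsingular multivariate normal distribution. For almost every covariance matrix, and for every one with positive entries, we prove that they are associated once $n$ exceeds a finite threshold depending on the matrix. The inequality is exact and holds for all pairs of increasing functions at once. Neither total positivity nor infinite divisibility is assumed. The threshold is polynomial in $p$ and in the reciprocal of an explicit nondegeneracy constant. For matrices with nonnegative entries, and for all $3\times3$ matrices, association for some $n$, association for all large $n$, and transitivity of nonzero correlation are equivalent. With mixed signs this equivalence fails in dimension six. We also show that adding a random intercept of sufficiently large variance to any nonsingular model gives association at every sample size. The main tool is a lattice inequality for I-projections under variance constraints.

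## 1. Introduction and preliminaries

Let $x_1,\dots,x_n$ be independent copies of $X\sim N_p(0,\Sigma)$, where $p\ge2$ and $\Sigma=(\sigma_{ij})$ is positive definite. Put $K=(k_{ij})=\Sigma^{-1}$ and
$$S=(s_{ij})=\frac1n\sum_{r=1}^n x_rx_r',\qquad Y=(s_{11},\dots,s_{pp})'.$$
The vector $Y$ is *associated* if $\operatorname{cov}[f(Y),g(Y)]\ge0$ for all bounded Borel functions $f,g$ that are nondecreasing in each coordinate [8]. For $n=1$ this is association of $|X|=(|X_1|,\dots,|X_p|)$. Estimating the mean only replaces $n$ by $n-1$. Since scale is irrelevant, $\Sigma$ is a correlation matrix except in Example 4.3 and Section 5.

Three lines of earlier work bear on the question of when $Y$ is associated.

(1) If the coordinates can be multiplied by signs so that $k_{ij}\le0$ for $i\ne j$, then $|X|$ is MTP$_2$ and hence associated (Bølviken [3], Karlin and Rinott [12]). This condition also characterizes infinite divisibility of $Y$ (Bapat [1]). Evans [9] conjectured that it is necessary for association of $|X|$, and a proof was published in [7]. Finner and Roters [10] disproved the conjecture, giving associated absolute normal and chi-square vectors outside this class.

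(2) Particular pairs $f,g$ can be treated under weaker assumptions. Royen [16] proved the correlation inequality for lower orthants and every $\Sigma$. Edelmann, Richards and Royen [6] proved it for monomials in disjoint sets of coordinates when all $\sigma_{ij}\ge0$.

(3) Bhattacharya [2] modeled dependence by linear inequalities on $\Sigma$, such as $\sigma_{ij}\ge0$, and computed the corresponding I-projections by duality. One of his motivations was that association of magnitudes gives probability inequalities for nonrectangular regions. Nonnegative covariances make $X$ associated (Pitt [14]), but they need not make $|X|$ associated (Šidák [17]).

We show that replication removes the obstruction for almost every $\Sigma$, whatever the signs of its correlations and partial correlations. This does not follow from the central limit theorem. The normal limit of $\sqrt n(Y-\mathbf 1)$ has covariances $2\sigma_{ij}^2$ and is always associated, yet for some $\Sigma$ the vector $Y$ is associated for no $n$.

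Write $\ell(M)$ for the least eigenvalue of a symmetric matrix $M$. For $\lambda\in\mathbb R^p$ let $\Lambda=\operatorname{diag}(\lambda)$, and let $\Lambda_{\mathcal E}$ be $\Lambda$ with the entries outside $\mathcal E$ set to zero. Define
$$\delta_*=\min\,\max\{\ell(K-\Lambda_{\mathcal E}),\,\ell(K-\Lambda_{\mathcal F})\},\qquad 
\delta=\min\Big\{\min_{i,j}|\sigma_{ij}|,\ \ell(\Sigma),\ \delta_*\Big\}. \tag{1.1}$$
The first minimum is over all partitions $\{1,\dots,p\}=\mathcal E\cup\mathcal F$ and over the compact set of $\lambda\ge0$ with $K-\Lambda\succeq0$.

**Theorem 1.1.** *There is an absolute constant $\kappa$ such that, if $\delta>0$, then $Y$ is associated for every $n\ge(p/\delta)^\kappa$. The condition $\delta>0$ holds in each of the following cases.*

(a) *All $\sigma_{ij}$ are positive. Then $\delta\ge\min\{\ell(\Sigma),\rho^2/(2p^2)\}$, where $\rho=\min\sigma_{ij}$.*

(b) *Every minor of $\Sigma$ with disjoint row and column sets is nonzero. This holds on an open set of covariance matrices of full Lebesgue measure.*

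Section 2 proves a lattice inequality for I-projections, and Section 3 deduces Theorem 1.1. Section 4 shows that a power of $1/\delta$ is unavoidable and characterizes eventual association when $\Sigma$ has nonnegative entries or $p=3$. Section 5 treats random intercept models.

We use the following known facts. An *upper set* is a Borel set with nondecreasing indicator, and a *lower set* is its complement.

**(P1)** Association is equivalent to $P(A\cap B)\ge P(A)P(B)$ for all upper sets $A,B$, that is, to
$$P(A\setminus B)\,P(B\setminus A)\le P(A\cap B)\,P(A^c\cap B^c). \tag{1.2}$$
Independent variables are associated. So are nondecreasing functions of an associated vector, and concatenations of independent associated vectors [8].

**(P2)** A normal vector with nonnegative covariances is associated [14].

**(P3)** Marginals of log-concave densities are log-concave [15]. A log-concave density $f$ on $\mathbb R^p$ with mean $\bar x$ and covariance matrix $V$ satisfies [13, Theorem 5.14]
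$$2^{-7p}\le f(\bar x)\sqrt{\det V}\le(\sup f)\sqrt{\det V}\le2^{8p}p^{p/2}.$$

**(P4)** If $Z\sim N_p(0,H)$, $A$ is Borel and $r>0$, then $\Phi^{-1}P(\operatorname{dist}(Z,A)<r)\ge\Phi^{-1}P(Z\in A)+r\|H\|^{-1/2}$, where $\Phi$ is the standard normal distribution function [4].

Vector inequalities, maxima $\vee$ and minima $\wedge$ are coordinatewise. Vectors $s,t$ are *incomparable* if neither $s\ge t$ nor $t\ge s$. In Sections 2 and 3 and the Appendix, $C,C_1,\dots$ denote numbers between $1$ and an absolute power of $p/\delta$, and $c,c_1$ denote reciprocals of such numbers. Unnumbered constants may change from line to line. Note that $p^{-1}I\preceq K\preceq\delta^{-1}I$.

## 2. I-projections under variance constraints

We begin with the two sufficient conditions for $\delta>0$.

**Lemma 2.1.** *In case* (a) *of Theorem 1.1, $\delta_*\ge\rho^2/(2p^2)$. In case* (b), *$\delta_*>0$.*

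**Proof.** (a) By continuity we may assume $K-\Lambda\succ0$. The matrix $(K-\Lambda_{\mathcal E})^{-1}=\sum_{j\ge0}(\Sigma\Lambda_{\mathcal E})^j\Sigma$ has positive entries. By Perron's theorem, $\eta=\ell(K-\Lambda_{\mathcal E})$ has a positive unit eigenvector $x$. Since $x=\Sigma(\Lambda_{\mathcal E}+\eta I)x$ and the entries of $\Sigma$ lie in $[\rho,1]$, we have $\min x_i\ge\rho\max x_i\ge\rho/\sqrt p$. Hence
$$0\le x'(K-\Lambda)x\le\eta-\frac{\rho^2}{p}\|\Lambda_{\mathcal F}\|.$$
If $\eta<\rho^2/(2p^2)$, then $\|\Lambda_{\mathcal F}\|\le1/(2p)$, and so $\ell(K-\Lambda_{\mathcal F})\ge1/(2p)$.

(b) Suppose that $K-\Lambda_{\mathcal E}$ and $K-\Lambda_{\mathcal F}$ are both singular. Then the supports $\mathcal S,\mathcal T$ of $\lambda$ within $\mathcal E,\mathcal F$ are nonempty. Let $(K-\Lambda_{\mathcal E})x=0$ with $x\ne0$. From $0\le x'(K-\Lambda)x=-x'\Lambda_{\mathcal F}x$ we get $x_{\mathcal T}=0$. As $x=\Sigma\Lambda_{\mathcal E}x$, the nonzero vector $(\Lambda x)_{\mathcal S}$ lies in the kernel of $\Sigma_{\mathcal{TS}}$. By symmetry $\Sigma_{\mathcal{ST}}$ also has a nonzero kernel. Its rank is thus less than $\min(|\mathcal S|,|\mathcal T|)$, a contradiction. □

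From now until the end of Section 3, assume $\delta>0$. On the open convex lower set $\mathcal L=\{\lambda:K-\Lambda\succ0\}$, put
$$\Sigma_\lambda=(K-\Lambda)^{-1},\qquad\psi(\lambda)=\log\det(K\Sigma_\lambda),\qquad m(\lambda)=\nabla\psi(\lambda)=\operatorname{diag}\Sigma_\lambda .$$
Whatever the signs in $\Sigma$,
$$\partial_i\partial_j\psi(\lambda)=(\Sigma_\lambda)_{ij}^2\ge0. \tag{2.1}$$
In particular $m$ is nondecreasing. Let $r_0=\delta/(4p^2)$. If $\|\lambda\|_\infty\le r_0$, then $\|\Sigma_\lambda\|\le2p$ and $\|\Sigma_\lambda-\Sigma\|=\|\Sigma\Lambda\Sigma_\lambda\|\le\delta/2$. Therefore
$$\delta^2/4\le\partial_i\partial_j\psi(\lambda)\le3\qquad(\|\lambda\|_\infty\le r_0). \tag{2.2}$$

We use the duality for I-projections [2,5] in the following form. For $y\in(0,\infty)^p$ let
$$J(y)=\min\{\operatorname{tr}(KT)-\log\det(KT)-p:\ T\succ0,\ \operatorname{diag}T=y\}.$$
This is twice the least I-divergence from $N_p(0,\Sigma)$ of a centered normal law with variances $y$. The minimum is attained, and Lagrange's condition gives $T=\Sigma_\lambda$ with $m(\lambda)=y$ and $J(y)=\lambda'y-\psi(\lambda)$.

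The Hessian (2.1) is positive definite by Schur's product theorem. Thus $m$ is a diffeomorphism from $\mathcal L$ onto $(0,\infty)^p$, and $J$ is the convex conjugate of $\psi$. It is smooth and strictly convex, with $\nabla J=m^{-1}$. The duality gap
$$d(y,\lambda)=J(y)-\lambda'y+\psi(\lambda)$$
is twice the I-divergence of $N_p(0,\Sigma_{\nabla J(y)})$ from $N_p(0,\Sigma_\lambda)$. Passing to a marginal gives
$$d(y,\lambda)\ge h\big(y_i/m_i(\lambda)\big),\qquad h(x)=x-1-\log x. \tag{2.3}$$
Taking $\lambda=0$ shows that $J$ has compact level sets.

Let $w^+$ minimize $J$ over $\{y\ge w\}$, and let $z^-$ minimize $J$ over $\{y\le z\}$. These are the variance vectors of the I-projections under lower and upper bounds on the variances. The Kuhn–Tucker conditions are
$$\begin{aligned}w^+&=m(\lambda),&\lambda&\ge0,&\lambda_i(w_i^+-w_i)&=0,\\ z^-&=m(\mu),&\mu&\le0,&\mu_i(z_i^--z_i)&=0.\end{aligned} \tag{2.4}$$
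For $s,t\in(0,\infty)^p$ we always write $w=s\vee t$, $z=s\wedge t$ and
$$\Delta=\Delta(s,t)=J(s)+J(t)-J(w^+)-J(z^-).$$
The function $J$ need not be submodular. The next theorem shows that the submodular inequality holds, with a margin, once $w$ and $z$ are projected.

**Theorem 2.2.** *For all $s,t$ we have $\Delta\ge0$ and*
$$\min(\|s\|_1,\|t\|_1)\le C(1+\Delta). \tag{2.5}$$
*If $s,t$ are incomparable, then also*
$$\min\{1,\ \|s-\mathbf 1\|^2+\|t-\mathbf 1\|^2\}\le C\Delta. \tag{2.6}$$

**Proof.** Choose a partition with $s\ge t$ on $\mathcal E$ and $s\le t$ on $\mathcal F$. With $\lambda,\mu$ from (2.4), put
$$\alpha=(\lambda_{\mathcal E},\mu_{\mathcal F}),\qquad\beta=(\mu_{\mathcal E},\lambda_{\mathcal F}).$$
Both lie in $\mathcal L$, and $\alpha's+\beta't=\lambda'w+\mu'z$. By (2.4), $J(w^+)=\lambda'w-\psi(\lambda)$ and $J(z^-)=\mu'z-\psi(\mu)$. Hence
$$\Delta=d(s,\alpha)+d(t,\beta)+G,\qquad G=\psi(\lambda)+\psi(\mu)-\psi(\alpha)-\psi(\beta). \tag{2.7}$$

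The term $G$ is a mixed second difference of $\psi$ in the blocks $\mathcal E$ and $\mathcal F$. Such differences are additive under subdivision, and are nonnegative by (2.1). So $G$ is at least the corresponding difference for $\bar\lambda=\lambda\wedge r_0\mathbf 1$ and $\bar\mu=\mu\vee(-r_0\mathbf 1)$. By (2.2),
$$G\ge\frac{\delta^2}4a_{\mathcal E}a_{\mathcal F},\qquad a_{\mathcal E}=\sum_{i\in\mathcal E}(\bar\lambda_i-\bar\mu_i),\quad a_{\mathcal F}=\sum_{i\in\mathcal F}(\bar\lambda_i-\bar\mu_i). \tag{2.8}$$
All three terms in (2.7) are therefore nonnegative.

By (1.1) and symmetry, we may assume for the proof of (2.5) that $K-\Lambda_{\mathcal E}\succeq\delta I$. Then $K-\operatorname{diag}\alpha\succeq\delta I$, so $\psi(\alpha+\tfrac\delta2\mathbf 1)-\psi(\alpha)\le p\log2$. Since $d(s,\alpha+\tfrac\delta2\mathbf 1)\ge0$, it follows that
$$\Delta\ge d(s,\alpha)\ge\tfrac\delta2\|s\|_1-p\log2 .$$
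This proves (2.5).

For (2.6) we may assume that $\eta=\sqrt\Delta$ is at most a suitably small $c$. Both $\mathcal E$ and $\mathcal F$ are nonempty. Using the symmetry afresh, suppose $a_{\mathcal F}\le a_{\mathcal E}$. Then (2.8) gives $a_{\mathcal F}\le2\eta/\delta<r_0$, so no coordinate in $\mathcal F$ was truncated. Monotonicity of $m$ and (2.2) give, for every $i$,
$$m_i(\alpha)\ge1+\frac{\delta^2}4\sum_{j\in\mathcal E}\bar\lambda_j-3a_{\mathcal F},\qquad 
m_i(\beta)\le1+\frac{\delta^2}4\sum_{j\in\mathcal E}\bar\mu_j+3a_{\mathcal F}.$$
By (2.3) and (2.7), the ratios $s_i/m_i(\alpha)$ and $t_i/m_i(\beta)$ are within $2\eta$ of $1$. Thus
$$s_i-t_i\ge\frac{\delta^2}4a_{\mathcal E}-C\eta\quad\text{for every }i .$$
Taking $i\in\mathcal F$ yields $a_{\mathcal E}\le C\eta<r_0$. Hence no coordinate was truncated, and $\|\alpha\|_1+\|\beta\|_1\le C\eta$. By (2.2) and the bounds on the two ratios, $\|s-\mathbf 1\|+\|t-\mathbf 1\|\le C\eta$. □

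## 3. Association of the sample variances

The theory of MTP$_2$ densities compares a pair $(s,t)$ with $(s\vee t,s\wedge t)$; see [11]. We compare it instead with a pair near $(w^+,z^-)$. Projection collapses volume, so we stop slightly short of the projections.

Let $g_n$ be the density of $Y$, and put $k=p+1$.

**Lemma 3.1.** *The following hold at all points of $(0,\infty)^p$.*

(i) *For $n\ge k$, the density $g_n$ is log-concave and*
$$e^{-C}\le\frac{g_n(y)}{n^{p/2}\,e^{-(n-k)J(y)/2}\,g_k(y)}\le e^{C}.$$

(ii) *$g_k(w^+)\ge e^{-C}g_k(w)$ and $g_k(z^-)\ge e^{-C}g_k(z)$.*

(iii) *With $M=\min(\|s\|_1,\|t\|_1)$ and $n\ge k$,*
$$g_n(w)g_n(z)\ge e^{-nM/(2\delta)}g_n(s)g_n(t),\qquad J(w)+J(z)\le J(s)+J(t)+M/\delta .$$

**Proof.** (i) The density of $S$ is proportional to $(\det S)^{(n-p-1)/2}e^{-n\operatorname{tr}(KS)/2}$ on the positive definite cone. It is log-concave for $n\ge k$, and hence so is $g_n$. When $\Sigma$ is replaced by $\Sigma_\lambda$, the density of $Y$ becomes
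$$g_{n,\lambda}(y)=e^{n(\lambda'y-\psi(\lambda))/2}g_n(y).$$
This density is log-concave, with mean $m(\lambda)$ and covariance matrix $(2/n)\nabla^2\psi(\lambda)$. Choose $\lambda$ with $m(\lambda)=y$. By (P3), $g_n(y)$ is within a factor $e^C$ of
$$n^{p/2}\big(\det\nabla^2\psi(\lambda)\big)^{-1/2}e^{-nJ(y)/2}.$$
Dividing by the same estimate for $n=k$ eliminates the determinant.

(ii) For $\lambda$ as in (2.4) we have $\lambda'w=\lambda'w^+$. Thus $g_k(w)/g_k(w^+)=g_{k,\lambda}(w)/g_{k,\lambda}(w^+)$. Since $w^+$ is the mean of $g_{k,\lambda}$, this ratio is at most $e^C$ by (P3). The proof for $z^-$ is the same.

(iii) Write the $n$ observations on each variable in polar coordinates. This gives
$$g_n(y)\propto F(y)\prod_i y_i^{n/2-1}e^{-nk_{ii}y_i/2},\qquad 
F(y)=E\exp\Big(-n\sum_{i<j}k_{ij}\sqrt{y_iy_j}\,\theta_i'\theta_j\Big),$$
where the $\theta_i$ are independent and uniform on the unit sphere of $\mathbb R^n$. Averaging over $\pm\theta_i$ produces a hyperbolic cosine, so $F$ is nondecreasing in $y_i$. Hence $F(w)\ge F(s)$ and $F(z)\ge F(0)=1$. As $K\succ0$,
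$$F(t)\le\exp\Big(\frac n2\sum_ik_{ii}t_i\Big)\le e^{n\|t\|_1/(2\delta)}.$$
The remaining factors of $g_n$ have the same product at $(w,z)$ as at $(s,t)$. Together with symmetry in $s,t$, this proves the first inequality. The second follows because $-(2/n)\log g_n\to J$ by (i). □

**Lemma 3.2.** *There is $\varepsilon\in[c,1/2]$ such that, for $n\ge C$ and all incomparable $s,t$, the points*
$$u=(1-\varepsilon)w^++\varepsilon w,\qquad v=(1-\varepsilon)z^-+\varepsilon z \tag{3.1}$$
*satisfy $u\ge s\vee t$, $v\le s\wedge t$ and*
$$g_n(s)g_n(t)\le e^{C-n\Delta/8}\,g_n(u)g_n(v). \tag{3.2}$$

**Proof.** The order relations are immediate. We claim that
$$J(w)+J(z)\le J(s)+J(t)+C_1\Delta. \tag{3.3}$$
Taking $T=\Sigma+\operatorname{diag}(y-\mathbf 1)$ in the definition of $J$ shows that $J(y)\le p\delta^{-2}\|y-\mathbf 1\|^2$ when $\|y-\mathbf 1\|\le\delta/2$. Also
$$\|w-\mathbf 1\|^2+\|z-\mathbf 1\|^2=\|s-\mathbf 1\|^2+\|t-\mathbf 1\|^2.$$
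Since $J\ge0$, (2.6) gives (3.3) when $\Delta\le c$. When $\Delta>c$, it follows from Lemma 3.1(iii) and (2.5).

Put $\varepsilon=1/(2+2C_1)$. By convexity,
$$J(u)+J(v)-J(s)-J(t)\le-(1-\varepsilon)\Delta+\varepsilon C_1\Delta=-\Delta/2 .$$
Log-concavity of $g_k$, Lemma 3.1(ii), (iii) and (2.5) give
$$g_k(u)g_k(v)\ge e^{-C}g_k(w)g_k(z)\ge e^{-C(1+\Delta)}g_k(s)g_k(t).$$
Lemma 3.1(i) now yields
$$\frac{g_n(s)g_n(t)}{g_n(u)g_n(v)}\le\exp\{C(1+\Delta)-(n-k)\Delta/4\},$$
and (3.2) follows for $n\ge C$. □

Inequality (3.2) is useful unless $s$ and $t$ are both near $\mathbf 1$. The next lemma covers that case and is proved in the Appendix.

**Lemma 3.3.** *Let $R\ge1$ be at most an absolute power of $p/\delta$. For $n\ge C$, inequality* (1.2) *holds for the law of $Y$ and all upper sets $A,B$ that both contain $(1+R/\sqrt n)\mathbf 1$ and both omit $(1-R/\sqrt n)\mathbf 1$.*

**Proof of Theorem 1.1.** Assertions (a) and (b) follow from Lemma 2.1, the exceptional set in (b) being the zero set of a nonzero polynomial.

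Let $A,B$ be upper sets, and let $\Omega$ be the set of pairs of positive vectors in $(A\setminus B)\times(B\setminus A)$. Every pair in $\Omega$ is incomparable, and (3.1) maps $\Omega$ into $(A\cap B)\times(A^c\cap B^c)$.

Divide $\Omega$ into at most $8^p$ Borel pieces according to the three sets
$$\mathcal E=\{i:s_i\ge t_i\},\qquad\mathcal S=\{i:\lambda_i>0\},\qquad\mathcal T=\{i:\mu_i<0\}.$$
On one piece, $(s,t)\mapsto(w,z)$ is a fixed permutation of coordinates. By (2.4), $w^+$ is the unique minimizer of $J$ subject to $y_{\mathcal S}=w_{\mathcal S}$. Its other coordinates are therefore a function $\phi_{\mathcal S}(w_{\mathcal S})$, which is smooth by the implicit function theorem. So
$$u_{\mathcal S}=w_{\mathcal S},\qquad u_{\mathcal S^c}=\varepsilon w_{\mathcal S^c}+(1-\varepsilon)\phi_{\mathcal S}(w_{\mathcal S}).$$
This map is injective and has Jacobian $\varepsilon^{p-|\mathcal S|}$. The same argument applies to $z\mapsto v$. On each piece, $(s,t)\mapsto(u,v)$ is thus the restriction of a smooth injection with absolute Jacobian at least $\varepsilon^{2p}$.

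If $n\Delta\ge C_2$ throughout $\Omega$, then (3.2) and a change of variables give
$$P(A\setminus B)P(B\setminus A)\le8^p\varepsilon^{-2p}e^{C-C_2/8}\,P(A\cap B)P(A^c\cap B^c).$$
Choose $C_2$ so that the factor on the right is at most $1$. Then (1.2) holds.

Otherwise some $(s,t)\in\Omega$ has $\Delta<C_2/n$. For $n\ge C$, (2.6) places both $s$ and $t$ within $R/\sqrt n$ of $\mathbf 1$, where $R\le C$ does not depend on $A,B$. Each of $A,B$ contains one of these two points and omits the other. Hence Lemma 3.3 applies and gives (1.2). □

**Remark 3.4.** The conclusion cannot be strengthened to total positivity. If $g_n$ is MTP$_2$ for infinitely many $n$, then $J$ is submodular by Lemma 3.1(i). Hence $\nabla^2J(\mathbf 1)$, the inverse of the matrix $(\sigma_{ij}^2)$, has nonpositive off-diagonal entries. For $p=3$ this fails whenever $|\sigma_{12}|<|\sigma_{13}\sigma_{23}|$.

## 4. Necessary conditions

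In this section $X_i\in\mathbb R^n$ denotes the vector of observations on the $i$th variable, and $R_i=\|X_i\|$. We use the fact that the hazard rate of $\chi_n^2$ at $x$ tends to $1/2$ as $x/n\to\infty$.

**Theorem 4.1.** *Fix nonzero correlations $\sigma_{13},\sigma_{23}$. There is $c>0$, depending only on them, such that association of $(Y_1,Y_2,Y_3)$ implies $n|\sigma_{12}|\ge c$.*

**Proof.** We may assume $\sigma_{23}>0$. Suppose association holds along a sequence of pairs $(n,\sigma_{12})$ with $n\sigma_{12}\to0$. Choose $b$ along the sequence so that $b/n\to\infty$ and $b\sigma_{12}\to0$. The event
$$B=\{R_2^2>b^2+1\}\cup\{R_2>b,\ R_3>\sigma_{23}b-1\}$$
is increasing in $Y$. Let $\tilde P$ have density proportional to $e^{R_1^2/4}$ with respect to $P$. Association and truncation give $\tilde P(B)\ge P(B)$.

Under $\tilde P$ the sample is normal with covariances $\sigma_{ij}+\sigma_{1i}\sigma_{1j}$. In particular the second variance is $1+\sigma_{12}^2$. The hazard rate limit gives $\tilde P(R_2>b)/P(R_2>b)\to1$. It also shows that, under either law, the conditional probability of $R_2^2>b^2+1$ given $R_2>b$ tends to $e^{-1/2}$.

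Under either law, $X_3=\beta X_2+N$, where $N\sim N_n(0,vI)$ is independent of $X_2$ and $\beta=\sigma_{23}+O(\sigma_{12})$. Under $P$ we have $v=1-\sigma_{23}^2$, while under $\tilde P$ we have $v\to1-\sigma_{23}^2+\sigma_{13}^2$. Conditionally on $b^2<R_2^2\le b^2+1$,
$$R_3=\beta R_2+X_2'N/R_2+O_P(n/b),$$
so $R_3-\sigma_{23}b$ is asymptotically $N(0,v)$. The probability of $B$, divided by $P(R_2>b)$, therefore tends to
$$e^{-1/2}+(1-e^{-1/2})\,\Phi(v^{-1/2}),$$
with the respective limiting value of $v$. This is strictly smaller under $\tilde P$, a contradiction. □

Take $\sigma_{13}=\sigma_{23}=1/2$ and let $\sigma_{12}\downarrow0$. Then $\sigma_{12}^2/18\le\delta\le\sigma_{12}$, so association requires $n\ge c'\delta^{-1/2}$. A power of $1/\delta$ is thus needed in Theorem 1.1.

**Corollary 4.2.** *Suppose that $\Sigma$ has nonnegative entries, or that $p=3$. The following are equivalent.*

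(i) *$Y$ is associated for some $n$.*

(ii) *$Y$ is associated for all sufficiently large $n$.*

(iii) *For all $i,j,l$, $\sigma_{ij}\sigma_{jl}\ne0$ implies $\sigma_{il}\ne0$.*

**Proof.** Theorem 4.1 shows that (i) implies (iii). Under (iii), $\Sigma$ is block diagonal after a permutation, with no zero inside a block. Each block of size at least two satisfies (a) or (b) of Theorem 1.1. The blocks are independent, so (ii) follows from (P1). Clearly (ii) implies (i). □

With mixed signs, condition (iii) is not sufficient in general.

**Example 4.3.** Let $U,V,N_1,N_2$ be independent standard normal variables. Independently of them, let $(Z_1,Z_2)$ be a centered, nonsingular, correlated normal pair with covariance matrix at most $I/6$. Put
$$X=(U+Z_1,\ U-Z_1,\ V+Z_2,\ V-Z_2,\ U+V+N_1,\ U-2V+N_2)'.$$
Its covariance matrix is nonsingular and has no zero entry. We show that $Y$ is associated for no $n$.

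Fix $n$ and use the same letters for the vectors of observations. Constants below do not depend on $a$ or $b$. Consider the increasing events
$$A_a=\{R_1,R_2,R_5,R_6\ge a\},\qquad B_b=\{R_3^2+R_4^2\ge2b^2\}=\{\|V\|^2+\|Z_2\|^2\ge b^2\}.$$
By rotation invariance we may take $U=R\theta$, with $\theta$ a fixed unit vector and $R^2\sim\chi^2_n$. Put $z=\theta'Z_1$ and $\pi_a=a^{n-3}e^{-a^2/2}$. The event $A_a$ contains
$$\{R\ge a+1/a,\ |z|\le1/a,\ \theta'(V+N_1)\ge0,\ \theta'(N_2-2V)\ge0\},$$
so $P(A_a)\ge c\pi_a$ for large $a$.

The events $R>a+1$ and $\|Z_1\|>a/2$ have probability $o(\pi_a)$. Outside them, $A_a$ implies $R\ge a/2$ and
$$R^2\ge a^2+a|z|-\|Z_1\|^2,\qquad\theta'W\ge-2-\frac{1+\|W\|^2}a\quad(W=V+N_1,\ N_2-2V).$$
Given the other variables, the first inequality has probability at most $Ca\pi_a e^{-a|z|/2+\|Z_1\|^2/2}$. The density of $(Z_1,Z_2)$ is at most $Ce^{-3\|Z_1\|^2-3\|Z_2\|^2}$, so integrating over $Z_1$ contributes a factor $C/a$. As $a\to\infty$, the event defined by the other two inequalities decreases to a subset of
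$$G=\{|\theta'V|\le2+|\theta'N_1|+|\theta'N_2|\}.$$
Hence, with an independent $Z\sim N_n(0,I/6)$,
$$\limsup_{a\to\infty}P(B_b\mid A_a)\le C\,P(T+\xi\ge b^2,\ G), \tag{4.1}$$
where $\xi=(\theta'V)^2+\|Z\|^2$, and $T=\|V\|^2-(\theta'V)^2\sim\chi^2_{n-1}$ is independent of $(\xi,G)$.

Since $P(G\mid\theta'V=x)\le Ce^{-cx^2}$, we have $E(e^{q\xi};G)<\infty$ for some $q>1/2$. For fixed $x\ge0$, the ratio $P(T\ge b^2-x)/P(\chi_n^2\ge b^2)$ tends to zero as $b\to\infty$. By the hazard rate limit it is at most $Ce^{qx}$. Dominated convergence shows that the right side of (4.1) is $o(P(\chi^2_n\ge b^2))$. But $P(B_b)\ge P(\chi_n^2\ge b^2)$. Taking first $b$ and then $a$ large gives $P(B_b\mid A_a)<P(B_b)$. □

## 5. Random intercept models

Longitudinal models often add a subject effect to an otherwise unstructured error. When that effect is large, no replication is needed.

**Theorem 5.1.** *For each positive definite $\Gamma$ there is $\tau_0$ such that, if $\Sigma=\Gamma+\tau\mathbf 1\mathbf 1'$ with $\tau\ge\tau_0$, then $|X|$ is associated. Consequently $Y$ is associated for every $n\ge1$.*

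**Proof.** The second assertion follows from the first by (P1). After scaling, $X=\zeta\mathbf 1+\varepsilon W$, where $\varepsilon=\tau^{-1/2}$, and $\zeta\sim N(0,1)$ and $W\sim N_p(0,\Gamma)$ are independent. Constants here depend only on $\Gamma$, and $\varepsilon$ is small.

The covariance matrix of $X$ has determinant of order $\varepsilon^{2p-2}$. The quadratic form of its inverse lies between $(x_i-x_j)^2/\operatorname{var}(X_i-X_j)$, for any $i\ne j$, and $\varepsilon^{-2}x'\Gamma^{-1}x$. So the density $f$ of $V=|X|$ satisfies
$$f(v)\le C\varepsilon^{1-p}e^{-c(\max v-\min v)^2/\varepsilon^2},\qquad f\ge c\varepsilon^{1-p}\ \text{ on }Q=[0,\varepsilon]^p. \tag{5.1}$$

Let $D_1,D_2$ be lower subsets of $[0,\infty)^p$ with probabilities in $(0,1)$. We show that they are nonnegatively correlated. Put $r_j=\sup\{r:r\mathbf 1\in D_j\}$ and assume $r_1\le r_2$. Then
$$\{\max v<r_j\}\subset D_j\subset\{\min v\le r_j\}.$$
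Let $\nu_j$ be the fraction of the volume of $Q$ lying in $D_j$. No cube $\varepsilon l+Q$ with $l\in\mathbb Z_+^p$ has a larger fraction in $D_j$.

Fix $x\ge r_j$, and consider the cubes that meet $\{\min v\le r_j,\ \max v\ge x\}$. Each has spread $d=\max l-\min l\ge(x-r_j)/\varepsilon-1$, and at most $(d+2)^{p+1}$ of them have a given spread $d$. Summing (5.1) gives
$$P(D_j,\ \max V\ge x)\le C\varepsilon\nu_j\,e^{-c(x-r_j)^2/\varepsilon^2},\qquad P(D_j)\ge c\varepsilon\nu_j. \tag{5.2}$$
Each $V_i$ is within $\varepsilon\|W\|_\infty$ of $|\zeta|$, so also
$$P(D_1^c\cap D_2^c)\ge P(\min V>r_2)\ge ce^{-0.6r_2^2}. \tag{5.3}$$

By (5.2), $P(D_2^c\mid D_1)\le Ce^{-c(r_2-r_1)^2/\varepsilon^2}$. By (5.3), this is at most $P(D_2^c)$ if $r_2-r_1\ge C'\varepsilon(1+r_2)$ with $C'$ large. We may therefore assume $r_2-r_1\le2C'\varepsilon(1+r_1)$. Three cases remain.

*Case $r_1\ge L$, where $L$ is a large constant.* Here $r_2\le1.1r_1$, and
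$$P(D_1^c)P(D_2^c)\le P(\max V\ge r_1)^2\le Ce^{-0.9r_1^2}.$$
This is less than the right side of (5.3).

*Case $\varepsilon\le r_1<L$.* On the symmetric difference of $D_1$ and $D_2$,
$$r_1-\varepsilon\|W\|_\infty\le|\zeta|\le r_2+\varepsilon\|W\|_\infty,$$
which has probability at most $C\varepsilon$. Hence $P(D_1\setminus D_2)P(D_2\setminus D_1)\le C\varepsilon^2$. By (5.1) and (5.3), $P(D_1\cap D_2)P(D_1^c\cap D_2^c)\ge c\varepsilon$. So (1.2) holds.

*Case $r_1<\varepsilon$.* Now $r_2\le C\varepsilon$, so boundedly many cubes cover $[0,r_j]^p$. Together with (5.2) at $x=r_j$, this gives $P(D_j)\le C\varepsilon\nu_j$. The uniform law on $Q$ is associated, so $P(D_1\cap D_2)\ge c\varepsilon\nu_1\nu_2\ge P(D_1)P(D_2)$. □

For example, let $\Gamma$ have rows $(3,2,0)$, $(2,3,2)$, $(0,2,3)$. For every $\tau>0$, exactly one of the three partial correlations of $\Gamma+\tau\mathbf 1\mathbf 1'$ is negative and the other two are positive. No change of signs brings this model into the class of [3,12].

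## 6. Final comments

Under the conditions of Theorem 1.1, one sample size gives
$$P\Big(Y\in\bigcap_jA_j\Big)\ge\prod_jP(Y\in A_j)$$
for every finite family of upper sets, and for every finite family of lower sets. The sets need not be rectangular or convex, and they may lie arbitrarily far in the tails. For positive covariances this supplies the kind of inequality that motivated [2], with no condition on the signs of the partial correlations.

We have not optimized the exponent $\kappa$, and the bound is not meant as a practical sample size. We have also not classified the matrices with mixed signs and $\delta=0$ when $p\ge4$, or determined the matrices for which association holds at $n=1$.

## Appendix

**Proof of Lemma 3.3.** Use the coordinates $\sqrt n(Y-\mathbf 1)$, and let $\gamma=N_p(0,H)$ with $H=(2\sigma_{ij}^2)$. By Schur's product theorem, $2\delta I\preceq H\preceq2pI$. Put $M=\gamma(A\cap B)\gamma(A^c\cap B^c)$. Both sets contain $\{x\ge R\mathbf 1\}$ and miss $\{x\le-R\mathbf 1\}$, so (P2) gives $M\ge e^{-C_3}$.

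*Step 1: a margin in Pitt's inequality.* We show that, for some $c_1\le1$,
$$M\ge(1+c_1)\,\gamma(A\setminus B)\gamma(B\setminus A). \tag{A.1}$$
Let $\tau=\delta/\sqrt p$. The matrix $H-\tau^2\mathbf 1\mathbf 1'$ is positive definite with positive entries. So $\gamma$ is the law of $Z+\tau\zeta\mathbf 1$, where $Z$ is an associated normal vector and $\zeta$ is an independent standard normal variable. Define the nondecreasing functions
$$a(x)=P(Z+\tau x\mathbf 1\in A),\qquad b(x)=P(Z+\tau x\mathbf 1\in B).$$
With an independent copy $\zeta'$ of $\zeta$,
$$\begin{aligned}\gamma(A\cap B)-\gamma(A)\gamma(B)&\ge\operatorname{cov}[a(\zeta),b(\zeta)]\\
&\ge\tfrac14E\big[(a(\zeta)-a(\zeta'))(b(\zeta)-b(\zeta'))\mid\zeta>0>\zeta'\big]\\
&\ge E|a(\zeta)-a(0)|\;E|b(\zeta)-b(0)| .\end{aligned} \tag{A.2}$$
The last step uses association of the conditionally independent variables $\zeta$ and $-\zeta'$.

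Suppose $a(0)\le1/2$. The set $A-\tau\mathbf 1$ contains the open $\tau$-neighborhood of $A$. By (P4), $\Phi^{-1}(a(1))\ge\Phi^{-1}(a(0))+\tau/\sqrt{2p}$. Since $(\log\Phi)'\ge1/4$ on $(-\infty,1]$, we get $a(1)-a(0)\ge c\,a(0)$. Thus $E|a(\zeta)-a(0)|\ge c\,a(0)$. The same expectation is at least $\gamma(A)-a(0)$, and hence it is at least $c\gamma(A)$. If $a(0)>1/2$, apply this argument to $-A^c$. In both cases
$$E|a(\zeta)-a(0)|\ge c\gamma(A)\gamma(A^c),$$
and likewise for $B$. By (P2),
$$\gamma(A)\gamma(A^c)\gamma(B)\gamma(B^c)\ge\gamma(A\setminus B)\gamma(B\setminus A).$$
The left side of (A.2) equals $M-\gamma(A\setminus B)\gamma(B\setminus A)$, so (A.1) follows.

*Step 2: comparison with the normal law.* The symmetric matrix $D=\sqrt n(S-\Sigma)$ has density proportional to
$$\exp\Big\{\frac{n-p-1}2\log\det\big(I+KD/\sqrt n\big)-\frac{\sqrt n}2\operatorname{tr}(KD)\Big\}.$$
Consider the Frobenius ball $\|D\|_F\le L$, where $p\le L\le\delta\sqrt n/2$. On this ball, Taylor's formula shows that the exponent differs from $-\frac14\operatorname{tr}[(KD)^2]$ by at most $\eta=CL^3/\sqrt n$. Under the normal law with the latter exponent, the diagonal of $D$ has law $\gamma$.

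By Bernstein's inequality and the normal tail bound, applied to each entry, both laws give the complement of the ball probability at most $\omega=2p^2e^{-cL}$. The ratio of their densities on the ball therefore lies between $e^{-2\eta}(1-\omega)$ and its reciprocal. For $\eta,\omega\le1/10$ and every Borel set $F\subset\mathbb R^p$, it follows that
$$|P(F)-\gamma(F)|\le O(\eta)\gamma(F)+O(\omega),$$
with absolute implied constants.

Put $\xi=c_1/20$. Choose $L\le C$ so that the last term is at most $\xi e^{-C_3}$. Then, for $n\ge C$,
$$|P(F)-\gamma(F)|\le\xi\,(\gamma(F)+M).$$
Apply this to the four sets in (1.2). Using (A.1),
$$P(A\setminus B)P(B\setminus A)\le\Big(\frac{(1+\xi)^2}{1+c_1}+3\xi\Big)M\le(1-2\xi)^2M\le P(A\cap B)P(A^c\cap B^c).\qquad\square$$

## References

[1] R.B. Bapat, Infinite divisibility of multivariate gamma distributions and M-matrices, Sankhyā A 51 (1989) 73–78.

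[2] B. Bhattacharya, Covariance selection and multivariate dependence, Journal of Multivariate Analysis 106 (2012) 212–228.

[3] E. Bølviken, Probability inequalities for the multivariate normal with non-negative partial correlations, Scandinavian Journal of Statistics 9 (1982) 49–58.

[4] C. Borell, The Brunn–Minkowski inequality in Gauss space, Inventiones Mathematicae 30 (1975) 207–216.

[5] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, Annals of Probability 3 (1975) 146–158.

[6] D. Edelmann, D. Richards, T. Royen, Product inequalities for multivariate Gaussian, gamma, and positively upper orthant dependent distributions, arXiv:2204.06220 (2022).

[7] N. Eisenbaum, Characterization of positively correlated squared Gaussian processes, Annals of Probability 42 (2014) 559–575; see also the subsequent erratum.

[8] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Annals of Mathematical Statistics 38 (1967) 1466–1474.

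[9] S.N. Evans, Association and infinite divisibility for the Wishart distribution and its diagonal marginals, Journal of Multivariate Analysis 36 (1991) 199–203.

[10] H. Finner, M. Roters, On positive association of absolute-valued and squared multivariate Gaussians beyond MTP$_2$, Journal of Multivariate Analysis 202 (2024) 105295.

[11] S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, Journal of Multivariate Analysis 10 (1980) 467–498.

[12] S. Karlin, Y. Rinott, Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities, Annals of Statistics 9 (1981) 1035–1049.

[13] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms 30 (2007) 307–358.

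[14] L.D. Pitt, Positively correlated normal variables are associated, Annals of Probability 10 (1982) 496–499.

[15] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335–343.

[16] T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, Far East Journal of Theoretical Statistics 48 (2014) 139–145.

[17] Z. Šidák, On probabilities of rectangles in multivariate Student distributions: their dependence on correlations, Annals of Mathematical Statistics 42 (1971) 169–175.
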